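# When Fine-Tuning Creates Chaos in Transferred Dynamic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fine-tuning a dynamic model on a new robot can ruin its long-horizon predictions. Schramm, Sintov and Boularias observed this on soft hands and attributed it to chaos in the learned model. We determine when it happens for the linearized passive dynamics of a stable robot, with a last layer tuned on a single trajectory. Starting from an accurate source model, predictions diverge in mean square once the excess one-step error exceeds the noise variance, and stay bounded below that level. This threshold does not depend on how stable the robot is or how small the noise is. With $P$ weights per output and $P/2<N<2P$ transitions, any sufficiently close fit crosses it, whatever the features. The constants $1/2$ and $2$ are sharp. For well-spread features we find the exact limiting Lyapunov exponent and a window of data sizes on which it is positive. The same threshold forces exponential growth for fully trained ReLU networks on an isotropic high-dimensional target. Finally, a simple calibration removes the chaos, using an amount of data that does not grow with the model.

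## I. Introduction

Soft and underactuated robots are hard to model by hand, and data from them are expensive. It is natural to train a model on one robot and fine-tune it on another. Schramm, Sintov and Boularias [1] found that this can be much worse than leaving the source model alone. They proposed that scarce data make the model chaotic, and supported this with an upper bound on its Lyapunov exponent. An upper bound, however, cannot show that chaos occurs, or at which data sizes.

In this paper, we prove that it occurs and locate the transition. A passive joint that only jitters gives the learner small inputs as well as small noise. The error in the fitted Jacobian is a ratio of the two, so it does not vanish with the noise. Meanwhile, stationarity forces the robot to dissipate exactly the variance that the noise injects. A model whose own error injects more than this must blow up, even if its one-step error is arbitrarily small in physical units.

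The main technical obstacle is that the noise in one transition becomes the input of the next, while the number of weights is comparable to the number of samples. We show that a single trajectory nevertheless acts like independent transitions, with no distributional assumption on the features beyond bounds on their size and covariance. This leads to the threshold (Theorem 1), the data window (Theorem 2) and the Lyapunov exponent (Theorem 3). One consequence is that more data can turn a stable model into a chaotic one. Theorem 4 treats nonlinear networks, and Theorem 5 gives a repair.

## II. Problem Statement

We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. The deviation $x_t\in\mathbb R^d$ of the target's passive coordinates from rest obeys
$$x_{t+1}=A(u_t)x_t+\sigma w_t .$$
The actions $u_t$ are i.i.d. The disturbances $w_t\sim\mathcal N(0,\Gamma)$ are i.i.d. and independent of the actions. Put $y_t=x_t/\sigma$.

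A model has frozen features $\phi(u)\in\mathbb R^p$ and a last layer $\Theta=[\Theta_1\cdots\Theta_p]$ made of $d\times d$ blocks. It predicts
$$\sum_k\phi_k(u)\Theta_kx=\Theta\Phi(u)x,\qquad \Phi(u)=\phi(u)\otimes I_d,$$
so it has $P=pd$ weights per output. The target is $A=\Theta_T\Phi$. The source model is $A_S=\Theta_S\Phi$, with $|\Theta_S-\Theta_T|\le\delta$.

We observe $N$ consecutive transitions of one stationary target trajectory. With $z_t=\Phi(u_t)y_t$ and weight decay $\eta>0$, fine-tuning returns
$$\hat\Theta=\arg\min_\Theta\sum_{t=1}^N|y_{t+1}-\Theta z_t|^2+\eta N|\Theta-\Theta_S|^2,\qquad \hat A=\hat\Theta\Phi .$$
This model does not depend on $\sigma$.

On a fresh stationary trajectory, the open-loop prediction is $\hat x_t=M_tx_0$, where $M_t=\hat A(u_{t-1})\cdots\hat A(u_0)$. Let $\mathbb E_u$ average over fresh actions with the model held fixed. The Lyapunov exponent and the mean-square exponent are
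$$\lambda=\lim_{t\to\infty}\frac1t\,\mathbb E_u\log\|M_t\|,\qquad \lambda_{\rm ms}=\lim_{t\to\infty}\frac1{2t}\log\mathbb E_u|M_t|^2 .$$
Jensen's inequality gives $\lambda\le\lambda_{\rm ms}$. As in [1], a model is chaotic if $\lambda>0$. Since $\mathbb E|x_t|^2=d\sigma^2$, the mean square prediction error grows exponentially if $\lambda_{\rm ms}>0$ and stays bounded if $\lambda_{\rm ms}<0$. Our goal is to determine how these exponents depend on the training data.

## III. Related Works

### A. Learning and Transferring Dynamic Models

Instability of models fitted by one-step error is a classical concern, and it motivates stable parameterizations [2]. Recent works compare one-step and multi-step training [3] and measure amplification by a learned Jacobian [4]. Guarantees for a single trajectory, such as [5], concern data sizes large enough for accurate identification. We are not aware of an earlier sharp data threshold for chaos in a model trained on a trajectory.

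### B. Overfitting in High Dimensions

The peak of test error near $N=P$ is well understood for independent samples [6]. Distribution-free lower bounds are due to Mourtada [7] and Holzmüller [8], and Ghosh and Belkin [9] trade training error against test error. The independent-sample computation in Theorem 2 follows their ideas. Correlated samples are studied in [10]. Our comparison of a trajectory with independent data uses Lindeberg's replacement method [11], [12].

### C. Random Dynamical Systems

Parameter noise can destroy mean-square stability [13]. Existence and continuity of Lyapunov exponents of random products go back to [14], [15]. Explicit Gaussian formulas, and their dependence on dimension, appear in [16], [17]. Chaos in untrained random networks was analyzed in [18]. Theorem 4 uses the conditioning technique associated with [19]. Our algorithm combines the stability of Yule–Walker fits [20] with stacking [21].

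## IV. Proposed Analysis

**Assumptions.** We let $N\to\infty$. The features and the target may vary with $N$, while $d,L,\rho,\gamma,\eta$ stay fixed.

- **(A1)** The target is stable: $\|A(u_k)\cdots A(u_1)\|\le L\rho^k$ for all action sequences, with $\rho<1$.
- **(A2)** Coordinates are standardized so that $\mathbb E\,y_ty_t^\top=I$, and $\Gamma\succeq\gamma I$ with $\gamma>0$.
- **(A3)** $\mathbb E\,\phi\phi^\top\preceq I$ and $|\phi(u)|^2\le LN$.

By stationarity and (A3),
$$\mathbb E_u AA^\top+\Gamma=I,\qquad \mathbb E_u|V\Phi(u)|^2\le|V|^2\ \text{ for every fixed matrix }V. \tag{1}$$

**Definitions.** Let $Z$ have rows $z_t^\top$, and put $G=(Z^\top Z+\eta NI)^{-1}$. Then
$$\hat\Theta=\Theta_T+\eta N(\Theta_S-\Theta_T)G+\Delta,\qquad \Delta=\sum_tw_tz_t^\top G. \tag{2}$$
The middle term has norm at most $\delta$. The matrix $\Delta$ minimizes $\sum_t|w_t-\Delta z_t|^2+\eta N|\Delta|^2$. Define
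$$\kappa=\frac{\mathbb E|\Delta\Phi(u)|^2}{\operatorname{tr}\Gamma},\qquad \omega=\frac{\mathbb E\sum_t|w_t-\Delta z_t|^2}{N\operatorname{tr}\Gamma}.$$
For an exact source, these are the expected *excess one-step test error* and the expected *training error*, in units of the noise variance.

We write $\Delta'$ and $\omega'$ for the same objects built from $N$ independent copies of $(u_1,y_1,w_1)$. The symbol $o_P(1)$ denotes a term tending to zero in probability.

### A. One Trajectory Acts Like Independent Transitions

**Lemma 1.** *Let $H(\Delta)=\mathbb E_u\,h(u,\Delta\Phi(u))$, where $h(u,\cdot)$ is a $C^3$ function on $d\times d$ matrices. Suppose that its value and gradient at $0$, and its second and third derivatives everywhere, are bounded uniformly in $u$ and $N$. Then*
$$\mathbb E\,\big|H(\Delta)-\mathbb EH(\Delta')\big|\to0,\qquad \omega-\omega'\to0 .$$

*Proof.* **Truncation.** Let $b=\lceil\log^2N\rceil$. Set $w_t$ to zero whenever $|w_t|>\log N$, and replace $y_t$ by
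$$\sum_{j=1}^bA(u_{t-1})\cdots A(u_{t-j+1})w_{t-j}.$$
Treat the independent copies in the same way. With probability tending to one, no label changes and every $y_t$ moves by at most $N^{-10}$. Hence $H$ and the training error change by $o_P(1)$. Both are dominated by the uniformly integrable variable $C(1+N^{-1}\sum|w_t|^2)$, so the changes vanish in $L^1$.

We now work with the truncated data, and $\lesssim$ hides constants and powers of $\log N$. For a fit to any subset of the samples, with the penalty $\eta N$ unchanged,
$$|y_t|,\ |w_t|,\ |\Delta|\lesssim1,\qquad |\Phi|\lesssim\sqrt N,\qquad \|G\|\lesssim 1/N .$$
By (1), also $|\nabla H(\Delta)|\lesssim1$, and $\|\nabla^2H\|\lesssim1$ everywhere.

**Additivity.** Write $H[\mathcal D]$ for the value of $H$ at the fit to a data set $\mathcal D$. Fix $\mathcal D$, with matrices $\Delta_0$ and $G_0$. Let $J$ be a set of at most $b+1$ further samples whose actions are i.i.d. and independent of $\mathcal D$. Their states and labels may depend on anything. We claim that
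$$\mathbb E\,\Big|H[\mathcal D\cup J]-H[\mathcal D]-\sum_{i\in J}\big(H[\mathcal D\cup i]-H[\mathcal D]\big)\Big|\lesssim N^{-3/2}. \tag{3}$$

Put $r_i=w_i-\Delta_0z_i$ and $k_{ij}=z_i^\top G_0z_j$. By the normal equations, adding $J$ changes $\Delta_0$ by $\sum_i s_iz_i^\top G_0$, where
$$s_i+\sum_jk_{ij}s_j=r_i .$$
Adding sample $i$ alone changes it by $a_i=s_i^0z_i^\top G_0$, where $s_i^0=r_i/(1+k_{ii})$.

With $\Phi_i=\Phi(u_i)$, define
$$R_i=1+|\Delta_0\Phi_i|,\qquad V_i=|\nabla H(\Delta_0)G_0\Phi_i|,\qquad X=\sum_{i\ne j}R_j\,|\Phi_j^\top G_0\Phi_i| .$$
These depend only on $\mathcal D$ and the actions. Applying (1), and integrating over $u_i$ first in the case of $X$, we obtain
$$\mathbb ER_i^2\lesssim1,\qquad \mathbb EV_i^2\lesssim N^{-2},\qquad \mathbb EX^2\lesssim N^{-1}.$$

The matrix $(k_{ij})$ is positive semidefinite, so $|s_i-s_i^0|\lesssim X$. Also $|a_i|\lesssim R_i/\sqrt N$. Replacing the true update by $\sum_i a_i$ therefore changes $H$ by
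$$\lesssim X\sum_i V_i+\frac XN\Big(X+\sum_i R_i\Big),$$
which has mean $\lesssim N^{-3/2}$.

Next, add the $a_i$ one at a time and apply Taylor's formula to $h$. The quantity
$$H\Big(\Delta_0+\sum_i a_i\Big)-H(\Delta_0)-\sum_i\big(H(\Delta_0+a_i)-H(\Delta_0)\big)$$
equals $\sum_{i<j}\nabla^2H(\Delta_0)[a_i,a_j]$, up to an error
$$\lesssim\sum_{i\ne j}\mathbb E_u\,\beta_i(u)^2\beta_j(u),\qquad \beta_i(u)=R_i|\Phi_i^\top G_0\Phi(u)| .$$

Each Hessian term is bounded, up to logarithms, by $d^2$ terms $R_iR_j|\Phi_i^\top M\Phi_j|$. Here $M$ depends only on $\mathcal D$, and $\|M\|\lesssim N^{-2}$. We have $\mathbb E(R_iR_j)^2\lesssim1$ by independence, and $\mathbb E|\Phi_i^\top M\Phi_j|^2\lesssim N^{-3}$ by (1). So these terms have mean $\lesssim N^{-3/2}$.

For the error, fix $u$. Then $\beta_i(u)$ and $\beta_j(u)$ are independent, and $\mathbb E\beta_j(u)\lesssim N^{-1/2}$ by Cauchy–Schwarz. Moreover $\mathbb E\,\mathbb E_u\beta_i(u)^2\lesssim N^{-1}$. This proves (3).

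We need two extensions of (3).

First, a single increment satisfies
$$|H[\mathcal D\cup i]-H[\mathcal D]|\lesssim Y_i:=R_iV_i+R_i^2/N .$$
Given $\mathcal D$, the $Y_i$ are independent with mean $\lesssim1/N$. Thus (3) also holds for $\chi\circ H$ whenever $\chi'$ and $\chi''$ are bounded, because the extra error is $\lesssim\sum_{i\ne j}Y_iY_j$.

Second, adding $J$ raises the minimal objective by $\sum_i r_i\cdot s_i$. This differs from $\sum_i r_i\cdot s_i^0$ by $\lesssim X\sum_i R_i$, so the minimal objective divided by $N$ satisfies (3). The argument for $H$ also applies to $|\Delta|^2$, with no Taylor error. Subtracting shows that the training error satisfies (3).

**Replacement.** Let hybrid $k$ consist of the first $k$ trajectory samples and independent copies for the rest. Hybrids $k$ and $k-1$ differ only in sample $k$. Take $J$ to be the samples with indices in $[k-b,k]$, and $\mathcal D$ to be the others.

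The trajectory samples in $\mathcal D$ use only randomness from before time $k-b$. Hence $\mathcal D$ is independent of the actions in $J$, and of both versions of sample $k$. Those two versions have the same law. All single increments in (3) therefore have the same expectations in the two hybrids.

Summing over $k$, the expectations for the trajectory and for independent data differ by $\lesssim N^{-1/2}$. This applies to the training error and to $\chi\circ H$.

**Concentration.** For independent data, condition on the $z_t$ and on $u_i$. Then $\Delta_0\Phi_i=\sum_tw_tz_t^\top G_0\Phi_i$ is a sum of independent, centered, bounded terms, and
$$\sum_t|z_t^\top G_0\Phi_i|^2\le\operatorname{tr}\Phi_i^\top G_0\Phi_i\lesssim1 .$$
Hoeffding's inequality gives $R_i\lesssim1$ outside an event of probability $N^{-10}$. Since $Y_i\lesssim1$ always, $\mathbb EY_i^2\lesssim N^{-2}$. The Efron–Stein inequality yields $\operatorname{Var}H(\Delta')\lesssim1/N$.

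Taking $\chi(s)=\sqrt{1+(s-\mathbb EH(\Delta'))^2}-1$ in the replacement step completes the proof. $\square$

For independent data, the labels are independent of the design. Given the design and $u$, the matrix $\Delta'\Phi(u)$ has the law of
$$\Gamma^{1/2}\,\Xi\,K(u)^{1/2},\qquad K(u)=\Phi(u)^\top GZ^\top ZG\,\Phi(u), \tag{4}$$
where $\Xi$ is a $d\times d$ matrix of independent standard normals. Let $K=\mathbb EK(u)$, averaged over both $u$ and the design. Then $\operatorname{tr}K\le dL/\eta$, and Lemma 1 gives $\kappa=\operatorname{tr}K+o(1)$.

### B. The Divergence Threshold

**Theorem 1.** *Under (A1)–(A3),*
$$e^{\lambda_{\rm ms}}\ge\sqrt{1+(\kappa-1)\gamma}-\delta-o_P(1)\quad\text{if }\kappa\ge1,$$
$$e^{\lambda_{\rm ms}}\le\sqrt{1-(1-\kappa)\gamma}+\delta+o_P(1)\quad\text{if }\kappa\le1 .$$

*Proof.* Apply Lemma 1 to the entries of $(A(u)+M)(A(u)+M)^\top$, viewed as functions of $M$. By (1) and (4),
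$$\mathbb E_u(A+\Delta\Phi)(A+\Delta\Phi)^\top=I+(\kappa-1)\Gamma+o_P(1).$$
Using (2) and the triangle inequality, uniformly over unit vectors $v$,
$$\Big|\big(\mathbb E_u|\hat A^\top v|^2\big)^{1/2}-\big(1+(\kappa-1)v^\top\Gamma v\big)^{1/2}\Big|\le\delta+o_P(1). \tag{5}$$
If $a^2I\preceq\mathbb E_u\hat A\hat A^\top\preceq b^2I$, induction gives $a^{2t}I\preceq\mathbb E_uM_tM_t^\top\preceq b^{2t}I$. Both bounds follow. $\square$

The robot affects the rate of divergence, but the threshold is always $\kappa=1$. Next we show that fitting the data closely forces a model across it.

**Theorem 2.** *Assume (A1)–(A3) and $P/N\to c\in(0,\infty)$. For $\tau>0$, let $m_\tau$ be the positive root of $m(m+\tau+c-1)=\tau$. Then*
$$\tau\kappa+\omega\ge m_\tau-o(1). \tag{6}$$
*In particular, if $1/2<c<2$ and $\limsup\omega<(\sqrt2-\sqrt c)^2$, then $\liminf\kappa>1$.*

*Proof.* By Lemma 1, we may use independent data. Let $S=\mathbb E\,zz^\top$, and whiten on its range by setting $\tilde Z=ZS^{-1/2}$. For $B=S^{1/2}GZ^\top$, we have
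$$\operatorname{tr}K=\mathbb E|B|^2,\qquad \omega'=\mathbb E|I-\tilde ZB|^2/N .$$
Minimizing $\tau N|B|^2+|I-\tilde ZB|^2$ over all matrices $B$ gives
$$\tau\operatorname{tr}K+\omega'\ge m:=\tau\,\mathbb E\operatorname{tr}(\tilde Z\tilde Z^\top+\tau NI)^{-1}.$$

Let $G_\tau=(\tilde Z^\top\tilde Z+\tau NI)^{-1}$, and let $G_\tau^-$ be the same matrix without sample 1. Put $k=\tilde z_1^\top G_\tau^-\tilde z_1$. The Sherman–Morrison formula and a comparison of the two spectra give
$$m=\mathbb E\frac1{1+k},\qquad \tau\,\mathbb E\operatorname{tr}G_\tau=m+\frac{\operatorname{rank}S}N-1. \tag{7}$$
Also $\mathbb Ek=\mathbb E\operatorname{tr}G_\tau^-\le\mathbb E\operatorname{tr}G_\tau+1/(\tau N)$. Jensen's inequality now yields $m(m+\tau+c-1+o(1))\ge\tau$, which proves (6).

For $1/2<c<2$, choose $\tau=(1-\sqrt{c/2})(\sqrt{2c}-1)$. Then $m_\tau=1-\sqrt{c/2}$ and $m_\tau-\tau=(\sqrt2-\sqrt c)^2$. $\square$

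Unregularized least squares with an independent, full-rank design has training error $(1-c)_+$. This lies below $(\sqrt2-\sqrt c)^2$ throughout the window. At $N=P$, a training error of 17% of the noise variance is already low enough to force divergence.

### C. The Lyapunov Exponent

Mean-square divergence could be caused by rare action sequences. To describe typical ones, we add an assumption that the features are well spread.

- **(A4)** $P/N\to c\in(0,\infty)$ and $\mathbb E\,\phi\phi^\top=I$. For a fixed $\beta>0$, we have $\Pr(|a\cdot\phi|\le s)\le Ls^\beta$ for all unit $a$ and all $s>0$. Finally, $\sup_{\|M\|\le1}\mathbb E|\phi^\top M\phi-\operatorname{tr}M|=o(p)$.

One example is a constant feature together with independent standardized uniform features. Put
$$\kappa_0=\frac{\min(c,1)}{|c-1|}\in(0,\infty],\qquad \kappa_d=\frac d{d-2}\quad(d\ge3).$$

**Lemma 2.** *Assume (A1)–(A4). Then $\liminf_{\eta\to0}\liminf_N\kappa\ge\kappa_0$. If $A(u)A(u)^\top$ does not depend on $u$, then $K$ is a multiple of $I$. In that case, for $d\ge3$ and every $\eta$, we have $\limsup_N\kappa\le\kappa_d\kappa_0$.*

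*Proof.* Use independent data and the preceding notation with $\tau=\eta$. Put $Q=\mathbb E\,\Phi^\top G\Phi$ and $F=\operatorname{tr}Q=\mathbb E\operatorname{tr}G$.

Changing one sample changes $G$ and $GZ^\top ZG=G-\eta NG^2$ by matrices of bounded rank and norm $O(1/N)$. The Efron–Stein inequality and the last part of (A4) therefore give
$$k=y_1^\top Qy_1+o_P(1),\qquad K(u)=K+o_P(1). \tag{8}$$

Every unit projection of $y_1$ has density at most $(2\pi\gamma)^{-1/2}$, and $Q$ has an eigenvalue at least $F/d$. So (7) gives
$$m\le C/\sqrt F+o(1),\qquad m=\eta F+1-c+o(1),$$
with $C$ independent of $\eta$. Use the first relation if $F>\eta^{-1/2}$ and the second otherwise. Since $0\preceq I-ZGZ^\top\preceq I$, we get, for $\eta\le 1$,
$$\omega'\le m\le(1-c)_++C\eta^{1/4}+o(1).$$
The first claim follows from (6), because $(m_\tau-(1-c)_+)/\tau\to\kappa_0$ as $\tau\to0$.

If $AA^\top$ is constant, it equals $I-\Gamma$, and $y_1\sim\mathcal N(0,I)$. By rotation invariance, $K$ and $Q$ are multiples of $I$. Thus $k=F|y_1|^2/d+o_P(1)$, and $\mathbb E[d/|y_1|^2]=\kappa_d$. Comparing eigenvalues shows that $\operatorname{tr}K\le\min(F,m/\eta)$.

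If $c<1$, then (7) and Jensen's inequality give
$$c\ge\mathbb E\frac k{1+k}-o(1)\ge\frac F{F+\kappa_d}-o(1),$$
so $F\le\kappa_d\kappa_0+o(1)$. If $c>1$, then
$$\frac m\eta\le\frac{\kappa_d}{\eta F}+o(1)\le\frac{\kappa_d}{c-1}+o(1).$$
For $c=1$ there is nothing to prove. $\square$

**Theorem 3.** *Assume (A1)–(A4) and $\delta\to0$. Let $\Lambda$ be the Lyapunov exponent of a product of independent copies of*
$$A(u)+\Gamma^{1/2}\,\Xi\,K^{1/2}. \tag{9}$$
*Then the fine-tuned model has $\lambda=\Lambda+o_P(1)$.*

*Proof.* We first bound $K$ from below. For a unit vector $v$, define a probability measure $\mu$ by
$$\int f\,d\mu=p^{-1}\,\mathbb E\operatorname{tr}\big[(I_p\otimes vv^\top)f(Z^\top Z/N)\big].$$
Its mean is $1$. Its second moment is at most $(\mathbb E|z|^4/N+P)/p\le C$. By the Paley–Zygmund and Markov inequalities, it gives mass bounded away from zero to a fixed interval $[1/2,C']$. Hence
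$$v^\top Kv=\frac pN\int\frac s{(s+\eta)^2}\,d\mu(s)\ge c_1>0 .$$

It suffices to find, in every subsequence, a further subsequence along which $\lambda-\Lambda\to0$ almost surely. We may assume that $\Gamma$, $K$ and the law of $A(u)$ converge. Then the law of (9) converges to a law $\nu$ of the same form.

Apply Lemma 1 to a countable determining family of smooth test functions, and use (2), (4) and (8). Along a further subsequence, the law of $\hat A(u)$ over $u$ almost surely converges to $\nu$. By (5), we may also assume that $\mathbb E_u|\hat A^\top v|^2$ stays between two positive constants for all unit $v$.

Each coordinate of $\hat A(u)^\top v$ is a linear form in $\phi(u)$, and one of these forms has norm bounded below. So (A4) gives
$$\sup_{|v|=1}\mathbb E_u\log^2|\hat A^\top v|\le C .$$
The laws (9) satisfy the same bounds, because $K\succeq c_1I$. It remains to show that any laws $\nu_N\to\nu$ with these bounds have $\lambda(\nu_N)\to\lambda(\nu)$.

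The inequality $\lambda\le n^{-1}\mathbb E\log\|M_n\|$ gives $\limsup\lambda(\nu_N)\le\lambda(\nu)$. For the other direction, let
$$\ell_n=\inf_{|v|=1}\mathbb E\log|M_n^\top v| .$$
This sequence is superadditive, so $\lambda\ge\ell_n/n$. The logarithm is a sum of $n$ increments with bounded second moments. Uniform integrability and compactness of the sphere give $\liminf_N\ell_n(\nu_N)\ge\ell_n(\nu)$.

Under $\nu$, the first factor sends $v$ to a mixture of Gaussians with covariance at least $\gamma c_1I$. Projecting onto the top singular direction of the remaining product, we obtain
$$\ell_n(\nu)\ge\mathbb E\log\|M_{n-1}\|-C\ge(n-1)\lambda(\nu)-C .$$
Let $n\to\infty$. $\square$

**Corollary 1.** *Under the hypotheses of Theorem 3, the following hold with probability tending to one.*

1. *For every target, if $\kappa_0>4/\gamma$ and $\eta$ is small enough, then $\lambda>0$.*
2. *Suppose that $AA^\top$ is constant and $d\ge3$. If $\kappa_0>\kappa_d$ and $\eta$ is small enough, then $\lambda>0$. If $\kappa_0<1/\kappa_d$, then $\lambda\le\lambda_{\rm ms}<0$ for each $\eta$.*
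3. *If $AA^\top$ is constant and $\Gamma=\gamma I$, then, with $g\sim\mathcal N(0,I_d)$,*
$$\lambda=\mathbb E\log\Big|\sqrt{1-\gamma}\,e_1+\sqrt{\gamma\kappa/d}\;g\Big|+o_P(1).$$

*Proof.* The transpose of (9) sends a unit vector $v$ to $A^\top v+\sqrt s\,K^{1/2}g$, where $s=v^\top\Gamma v\ge\gamma$. We use $\Lambda\ge\ell_1$.

Shifting a centered Gaussian vector increases its norm stochastically (Anderson's inequality). Combined with concavity of the logarithm, this gives
$$2\Lambda\ge\log(\gamma\operatorname{tr}K)+\mathbb E\log g_1^2>\log(\gamma\operatorname{tr}K/4).$$
Part 1 follows from Lemma 2.

For part 2, we need the inequality
$$\mathbb E\log|a+g|^2\ge\log(|a|^2+d-2). \tag{10}$$
Write $\log X=\int_0^\infty(e^{-t}-e^{-tX})\,dt/t$, and note that
$$\mathbb Ee^{-t|a+g|^2}=(1+2t)^{-d/2}e^{-|a|^2t/(1+2t)} .$$
The substitution $r=t/(1+2t)$ turns this expression, times $dt/t$, into
$$(1-2r)^{d/2-1}e^{-|a|^2r}\,\frac{dr}r\le e^{-(|a|^2+d-2)r}\,\frac{dr}r .$$
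Integrate from $t=\epsilon$ and let $\epsilon\to0$ to obtain (10).

Now $|A^\top v|^2=1-s$ and $K=(\operatorname{tr}K/d)I$. When $\operatorname{tr}K\ge\kappa_d$, inequality (10) gives
$$2\Lambda\ge\log\big(1+\gamma(\operatorname{tr}K/\kappa_d-1)\big).$$
Lemma 2 and Theorem 1 complete part 2.

In part 3, the law of the one-step growth factor does not depend on $v$. Thus $\Lambda$ is its expected logarithm. $\square$

The sign conclusions hold along every sequence $\delta\to0$, so they also hold for all sufficiently small fixed $\delta$. Since $\kappa_d\to1$ as $d$ grows, part 2 shows that the window $1/2<N/P<2$ in Theorem 2 cannot be enlarged.

### D. Fully Trained Nonlinear Networks

So far, the model has been linear in the state. The same threshold appears without that restriction, in a separate setting where $d\to\infty$.

Let the target be $x_{t+1}=\rho x_t+\sigma w_t$, with $0\le\rho<1$ and $\Gamma=(1-\rho^2)I$. Let the source be exact. A residual network $g$ is trained on independent stationary transitions, and the model is $\hat f(x)=\rho x+g(x)$. We require two properties:

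- $g(sx)=sg(x)$ for $s\ge0$, as for any ReLU network without biases.
- Rotating all residual labels by an orthogonal matrix rotates the trained network's output in the same way, in law.

The second property holds when all layers are trained by stochastic gradient descent on squared loss, starting from a zero or isotropic Gaussian last layer.

**Theorem 4.** *Suppose that $\operatorname{Lip}(g)\le d^{1/4}$ with probability tending to one. Suppose also that $\mathbb E_{y\sim\mathcal N(0,I)}|g(y)|^2/\operatorname{tr}\Gamma\to\kappa<\infty$ in probability. Then, for a fresh stationary $x_0$ and every fixed $t$,*
$$|\hat f^t(x_0)|^2/|x_0|^2\ge\big(1+(\kappa-1)(1-\rho^2)\big)^t-o_P(1).$$

*Proof.* The labels are isotropic and independent of the inputs. We may therefore replace $g$ by $Rg$, where $R$ is an independent uniform orthogonal matrix, and condition on $g$. By homogeneity, take $y_0$ uniform on the unit sphere and $y_{s+1}=\rho y_s+Rg(y_s)$.

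Choose orthonormal vectors $v_1,v_2,\dots$ successively so that $g(y_s)\in\operatorname{span}(v_1,\dots,v_{s+1})$. Given the past, $q_{s+1}=Rv_{s+1}$ is uniform on the unit sphere orthogonal to $q_1,\dots,q_s$. So $(q_1,\dots,q_t)$ is a uniform frame independent of $y_0$. Consequently $y_0\cdot q_j=o_P(1)$, and $y_0,\dots,y_t$ lie in the uniformly random subspace $V=\operatorname{span}(y_0,q_1,\dots,q_t)$.

Represent a uniform subspace as the range of a $d\times(t+1)$ matrix $W$ with independent $\mathcal N(0,1/d)$ entries. Then $W^\top W\to I$. For unit vectors $a,b$, the Hermite expansion gives
$$\mathbb E\,g(Wa)\cdot g(Wb)=\sum_nk_n(a\cdot b)^n,\qquad k_n\ge0,$$
and $\bar k:=\sum_nk_n=(1-\rho^2)\kappa+o_P(1)$.

The functions $|g(Wa)\pm g(Wb)|$ are $2d^{-1/4}$-Lipschitz in the standard normal entries of $\sqrt d\,W$. Gaussian concentration and a net of mesh $1/d$ show that they are within $o_P(1)$ of their root mean squares, uniformly in $a,b$. By polarization, uniformly over $y,y'\in V$,
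$$|g(y)|^2=(\bar k+o_P(1))|y|^2,\qquad g(y)\cdot g(y')\ge\bar k\min(0,y\cdot y')-o_P(1)|y||y'| .$$

In particular, the $|y_s|$ are bounded in probability. Expanding the recursion gives
$$y_s\cdot y_{s'}=\rho^{s+s'}+\sum_{j<s,\;j'<s'}\rho^{s+s'-2-j-j'}\,g(y_j)\cdot g(y_{j'})+o_P(1).$$
By induction, all these inner products are at least $-o_P(1)$. Keeping only the diagonal terms, we obtain
$$|y_s|^2\ge\rho^{2s}+\bar k\sum_{j<s}\rho^{2(s-1-j)}|y_j|^2-o_P(1).$$
A second induction gives $|y_t|^2\ge(\rho^2+\bar k)^t-o_P(1)$. $\square$

By homogeneity, the start states $x_0$ and $(1+s)x_0$ separate by the same factor. Hence $\kappa>1$ gives a positive finite-time Lyapunov exponent. For $\rho=0$ the bound is an equality, so the threshold cannot be lowered.

## V. Algorithm

We return to the setting of Section II. The cumulative residual of [1] prevents chaos by removing feedback from the correction. Theorem 1 suggests a repair that keeps the feedback: prevent the predictions from having more variance than the data. An orthogonal projection does this, and it also reduces the one-step error. We use the action distribution and the state standardization, which we take as known.

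**Algorithm 1: Calibrated Transfer**

1. Input: the source $A_S$, any adapted model $\hat A$, and an independent stationary target trajectory with $n$ transitions.
2. Orthonormalize the rows of $A_S(\cdot)$ and $\hat A(\cdot)$ under the inner product $\mathbb E_u\,a(u)\cdot b(u)$. Stack the at most $2d$ resulting rows into $B(u)$.
3. Compute $W=\frac1n\sum_ty_{t+1}(B(u_t)y_t)^\top$.
4. Replace every singular value of $W$ that exceeds $1$ by $1$.
5. Return $\tilde A(u)=WB(u)$.

Write $\operatorname{err}(M)^2=\mathbb E_u|M(u)-A(u)|^2$ for the excess one-step error of a model $M$, in units of $\sigma^2$.

**Theorem 5.** *Assume (A1) and (A2), and let $A_S,\hat A$ be any square-integrable models. There is a random $\xi\ge0$ with $\mathbb E\xi^2\le C(d,L,\rho)/n$ such that*
$$\operatorname{err}(\tilde A)^2\le\min\{\operatorname{err}(A_S)^2,\operatorname{err}(\hat A)^2\}+\xi^2,$$
$$e^{\lambda_{\rm ms}(\tilde A)}\le r:=\min\{1,\sqrt{1-\gamma}+\xi\}.$$
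*In particular, the output is never chaotic. Its rollout $\tilde x_t$ and the optimal open-loop prediction $\bar x_t=A(u_{t-1})\cdots A(u_0)x_0$ satisfy*
$$\big(\mathbb E_{u,x_0}|\tilde x_t-\bar x_t|^2\big)^{1/2}\le\sigma\sqrt d\;t\,r^{t-1}\operatorname{err}(\tilde A).$$

*Proof.* Let $W_*=\mathbb E_uAB^\top$ and $\xi=|W-W_*|$. The rows of $W_*B$ are the orthogonal projections of the rows of $A$. By (1), $\|W_*\|^2\le1-\gamma$.

Pythagoras' theorem gives $\operatorname{err}(\tilde A)^2=\operatorname{err}(W_*B)^2+\xi^2$, which proves the first bound. The second follows from $\mathbb E_u\tilde A\tilde A^\top=WW^\top\preceq r^2I$.

To bound $\xi$, write
$$y_{t+1}(B(u_t)y_t)^\top-W_*=D_t+\mathbb E_u\big[A(y_ty_t^\top-I)B^\top\big],$$
where $D_t$ is a martingale difference. Its second moment is bounded, because $\mathbb E_u|B|^2\le2d$ and $|y_{t+1}|\le L|y_t|+|w_t|$.

The other term is a bounded linear function of $y_ty_t^\top-I$, whose autocovariances decay geometrically by (A1). The average therefore has mean square at most $C/n$. Step 4 projects onto a convex set containing $W_*$, so it can only reduce this error.

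Finally, telescope $\tilde x_t-\bar x_t$ into $t$ products. Each has one factor $\tilde A-A$, and $t-1$ independent factors $M$ with $\mathbb E_uMM^\top\preceq r^2I$. Each product has root mean square at most $\sigma\sqrt d\,r^{t-1}\operatorname{err}(\tilde A)$. $\square$

## VI. Evaluation

Our evaluation is analytic. We use the criterion of [1], the time before divergence, defined here as the first time $T_\epsilon$ at which $|\hat x_t-x_t|\ge\epsilon$.

**Corollary 2.** *Fix a model and $\epsilon>0$, and let $\sigma\to0$. If $\lambda>0$, then $T_\epsilon/\log(\epsilon/\sigma)\to1/\lambda$ almost surely. If $\lambda<0$, then $T_\epsilon\ge\exp(c_2\epsilon^2/\sigma^2)$ with probability tending to one, for some $c_2>0$.*

*Proof.* The Furstenberg–Kesten theorem [14] states that $t^{-1}\log\|M_t\|\to\lambda$ almost surely, for i.i.d. factors with integrable $\log^+$ norm.

Projections of $y_0$ have bounded density, so $\Pr(|M_ty_0|<\|M_t\|/t^2)\le C/t^2$. By Borel–Cantelli, $t^{-1}\log|M_ty_0|\to\lambda$. By (A1), the $y_t$ have uniform Gaussian tails. For $\lambda>0$, this gives $t^{-1}\log|M_ty_0-y_t|\to\lambda$, which is the first claim.

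For $\lambda<0$, the supremum of $|M_ty_0|$ is almost surely finite. A union bound over the tails of the $y_t$ gives the second claim. $\square$

The unmodified source has $e^{\lambda_{\rm ms}}\le\sqrt{1-\gamma}+\delta$, which is less than $1$ for small $\delta$. Its horizon is then exponential in $\epsilon^2/\sigma^2$. Fine-tuning inside the chaotic window reduces the horizon to order $\log(\epsilon/\sigma)$, although the excess one-step error is only of order $\sigma^2$. Algorithm 1 restores the exponential horizon with probability $1-O(1/n)$, regardless of $P$.

The table gives the ranges of $N/P$ from Theorem 2 and Corollary 1(2). It assumes (A4), constant $AA^\top$, and small $\delta$ and $\eta$.

| $d$ | Mean-square divergent | Chaotic | Stable |
|---|---|---|---|
| $4$ | $(1/2,\,2)$ | $(2/3,\,3/2)$ | outside $[1/3,\,3]$ |
| $10$ | $(1/2,\,2)$ | $(5/9,\,9/5)$ | outside $[4/9,\,9/4]$ |
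| any $d\ge3$ | $(1/2,\,2)$ | $\left(\frac d{2d-2},\,\frac{2d-2}d\right)$ | outside $\left[\frac{d-2}{2d-2},\,\frac{2d-2}{d-2}\right]$ |

For example, with $d=4$ the model is stable at $N=P/4$, chaotic at $N=P$, and stable again at $N=4P$.

## VII. Conclusion

Fine-tuning can make a model of a stable robot chaotic while its one-step error remains tiny. We showed that mean-square divergence begins when the excess error reaches the noise variance. We also located the data sizes that force this, computed the Lyapunov exponent, and gave a repair whose data cost does not depend on the model size.

The single-trajectory results assume independent actions and dynamics that are linear in the passive state. The nonlinear result assumes an isotropic target and independent transitions, and it concerns fixed horizons. We have not proved that this mechanism accounts for the particular experiments in [1]. Temporally correlated actions, and nonlinear networks trained on a single trajectory, remain open.

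## References

[1] L. Schramm, A. Sintov, A. Boularias, "Learning to transfer dynamic models of underactuated soft robotic hands," arXiv:2005.10418, 2020.

[2] M. Tobenkin, I. Manchester, A. Megretski, "Convex parameterizations and fidelity bounds for nonlinear identification and reduced-order modelling," arXiv:1701.06652, 2017.

[3] A. Somalwar, B. Lee, G. Pappas, N. Matni, "Statistical efficiency of single- and multi-step models for forecasting and control," arXiv:2603.23465, 2026.

[4] S. Bangera, M. Gupta, "When does Jacobian fine-tuning stabilize neural PDE emulators?" arXiv:2610.42013, 2026.

[5] M. Simchowitz, H. Mania, S. Tu, M. Jordan, B. Recht, "Learning without mixing," *COLT*, 2018.

[6] T. Hastie, A. Montanari, S. Rosset, R. Tibshirani, "Surprises in high-dimensional ridgeless least squares interpolation," *Ann. Statist.*, 2022.

[7] J. Mourtada, "Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices," *Ann. Statist.*, 2022.

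[8] D. Holzmüller, "On the universality of the double descent peak in ridgeless regression," *ICLR*, 2021.

[9] N. Ghosh, M. Belkin, "A universal trade-off between the model size, test loss, and training loss of linear predictors," *SIAM J. Math. Data Sci.*, 2023.

[10] A. Atanasov, J. Zavatone-Veth, C. Pehlevan, "Risk and cross validation in ridge regression with correlated samples," preprint, 2024.

[11] S. Chatterjee, "A generalization of the Lindeberg principle," *Ann. Probab.*, 2006.

[12] H. Hu, Y. M. Lu, "Universality laws for high-dimensional learning with random features," *IEEE Trans. Inf. Theory*, 2023.

[13] M. Athans, R. Ku, S. Gershwin, "The uncertainty threshold principle," *IEEE Trans. Autom. Control*, 1977.

[14] H. Furstenberg, H. Kesten, "Products of random matrices," *Ann. Math. Statist.*, 1960.

[15] H. Furstenberg, Y. Kifer, "Random matrix products and measures on projective spaces," *Israel J. Math.*, 1983.

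[16] J. Cohen, C. Newman, "The stability of large random matrices and their products," *Ann. Probab.*, 1984.

[17] Y. Le Jan, "On isotropic Brownian motions," *Z. Wahrsch. Verw. Gebiete*, 1985.

[18] H. Sompolinsky, A. Crisanti, H.-J. Sommers, "Chaos in random neural networks," *Phys. Rev. Lett.*, 1988.

[19] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Comm. Math. Phys.*, 2014.

[20] P. Whittle, "On the fitting of multivariate autoregressions, and the approximate canonical factorization of a spectral density matrix," *Biometrika*, 1963.

[21] L. Breiman, "Stacked regressions," *Machine Learning*, 1996.
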